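# The generalized minimum spanning tree problem with random costs and a limit theorem for sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized minimum spanning tree (GMST) problem with $m$ clusters of a fixed size $q$ and independent edge costs uniform on $[0,1]$. We prove that the optimal cost converges in mean, as $m\to\infty$, to a constant between $1/(eq)$ and $4/q$. This follows from a general theorem on sparse Erdős–Rényi graphs with independent edge marks from a finite set. For every model with finitely many spin values whose objective is a Lipschitz function of the frequencies of spins and edge types, the free energy and the optimum per vertex converge. No convexity is assumed, so the minimum bisection ratio converges as well. The proof gives neither the values of the limits nor a rate of convergence.

*Keywords:* Combinatorial optimization; Generalized minimum spanning tree problem; Random graphs; Free energy

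## 1. Introduction

In the generalized minimum spanning tree (GMST) problem the nodes of a graph are divided into clusters. One has to choose a representative of each cluster and join the representatives by a tree of least cost. The problem is due to Myung, Lee and Tcha [15], who proved it NP-hard; see [16] for a survey.

Pop, Kern and Still [17] tested their rooting procedure on instances with clusters of equal size and random edge costs. It is natural to ask how the optimum of such instances behaves as the number of clusters grows. For clusters of one node, Frieze [8] proved that the optimum with uniform costs on $[0,1]$ tends to $\zeta(3)$; see [6] for a finer expansion and [2] for the analogous result on the assignment problem. For larger clusters the choice of representatives makes the problem hard, and to our knowledge even the existence of a limit has not been established.

For hard problems on sparse random graphs, the usual tool is the interpolation method of Guerra and Toninelli [10], in the combinatorial form of Bayati, Gamarnik and Tetali [4]. It compares a large random graph with a disjoint union of smaller ones. It needs a convexity condition on the effect of adding an edge [9,19], which is typical of repulsive interactions. An edge of a GMST instance helps only if both its ends are chosen, so the interaction is attractive. The same obstacle separates maximum bisection, where a limit is known [11], from minimum bisection, whose large-degree asymptotics were found in [7]. Convergence without convexity was conjectured by Bollobás and Riordan [5] for the partition statistics of sparse random graphs. For free energies it is the right-convergence problem studied by Gamarnik [9].

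We prove convergence without convexity for all models with finitely many spins and soft pair interactions, and deduce the limit theorem for the GMST problem. We start from a good configuration on a large random graph and keep it fixed. We then replace the edges, in small batches, by edges lying inside random blocks of vertices. The new edges are drawn so that the configuration stays good. The main work is to show that they still look random to an observer who does not know the configuration.

Related ideas are the planting of solutions [1,12], the pinning lemma [14,18], spectral regularity [20] and Marton's transportation inequality [13]. The last two steps of our argument that replace convexity are an entropy comparison with edges not yet replaced (Lemma 8) and a symmetry argument (Lemma 5).

## 2. Definitions and main results

Take $m$ clusters of $q$ nodes each. Join every two nodes from different clusters by an edge $e$, with independent costs $c_e$ uniform on $[0,1]$. Let $C_m$ be the least cost of a tree containing exactly one node of each cluster.

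**Theorem 1.** *For every fixed $q\ge1$ there is a constant $\gamma_q$ such that $\mathbb E|C_m-\gamma_q|\to0$ as $m\to\infty$. Moreover, $1/(eq)\le\gamma_q\le4/q$.*

For the general theorem, fix $d>0$, a finite set $\Omega$ of *spins*, and a finite set $A$ of *marks* with a positive probability distribution $\rho$. Let $G_n$ be the graph on $[n]$ with $\lfloor dn\rfloor$ independent edges $(u,v,\alpha)$, where $u,v$ are independent and uniform and $\alpha$ is independent of them with law $\rho$. Loops and repetitions are allowed.

Given a marked graph $G$ on $[n]$ and $\sigma\in\Omega^n$, the *type* of an edge $(u,v,\alpha)$ is $(\sigma_u,\sigma_v,\alpha)$. The *profile* $s(\sigma,G)$ lists the number of vertices of each spin and the number of edges of each type, all divided by $n$.

**Theorem 2.** *Let $\Psi:\mathbb R^{\Omega}\times\mathbb R^{\Omega\times\Omega\times A}\to\mathbb R$ be Lipschitz, and put*
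$$Z(G)=\sum_{\sigma\in\Omega^n}\exp\big(n\Psi(s(\sigma,G))\big).$$
*Then $\frac1n\ln Z(G_n)$ and $\max_\sigma\Psi(s(\sigma,G_n))$ converge to constants, almost surely and in mean.*

Linear $\Psi$ gives every spin system with positive vertex and edge weights. Taking for $-\Psi$ the distance to a given point shows that the set of attainable profiles converges in the Hausdorff metric. Convergence in mean also holds for the binomial graph $G(n,2d/n)$, with random orientations and marks, since it can be coupled with $G_n$ up to $o(n)$ edges in expectation.

**Corollary 3.** *The minimum bisection width of $G_n$, divided by $n$, converges in mean to a constant as $n\to\infty$ through even values.*

**Proof.** Use two spins. Let $-\Psi$ be the number of cut edges divided by $n$, plus $4d|s_1-\frac12|$, where $s_1$ is the frequency of the first spin. If one side has $n/2+k$ vertices, its $k$ vertices of least degree have total degree at most $4dk$. Moving them shows that $-n\max_\sigma\Psi$ is the minimum bisection width. □

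## 3. A local formulation of the GMST problem

We first derive Theorem 1 from Theorem 2. Expensive edges are removed by the standard device of exposing the costs in two rounds, as in [3]. Connectivity is then expressed by spins.

**Proof of Theorem 1.** *Truncation.* On $m$ nodes with independent uniform costs, let $\kappa(t)$ be the number of components formed by the edges of cost at most $t$. For $mt\ge10$,
$$\mathbb E\kappa(t)-1\le\sum_{k\le m/2}\binom mk k^{k-2}t^{k-1}(1-t)^{k(m-k)}\le4me^{-mt/2}.$$
By Kruskal's algorithm, a fixed forest with $k$ components can therefore be completed to a tree at expected cost at most
$$\int_0^1\min\{k-1,\mathbb E\kappa(t)-1\}\,dt\le\frac{(k-1)x}m+8e^{-x/2}\qquad(x\ge10).\tag1$$
In particular $\mathbb EC_m\le11$.

Let $C_{m,\lambda}\le C_m$ be the optimum for the costs $\min\{c_e,\lambda/m\}$. We can couple the costs with independent uniform costs $c'_e,c''_e$ so that $c_e\le\min\{c'_e/(1-\varepsilon),c''_e/\varepsilon\}$. Solve the truncated problem for $c'$ and delete the edges whose cost was truncated. Their expected number is at most $11m/\lambda$. Completing the forest with $c''$ and using (1) gives
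$$\mathbb EC_m\le\frac{\mathbb EC_{m,\lambda}}{1-\varepsilon}+\frac{11x/\lambda+8e^{-x/2}}{\varepsilon}.$$
Taking $x=\lambda^{1/2}$ and $\varepsilon=\lambda^{-1/4}$, we get $\sup_m\mathbb E|C_m-C_{m,\lambda}|\to0$ as $\lambda\to\infty$.

*Spins.* Fix integers $\lambda,R$ and form a graph whose vertices are the clusters. Each edge with $c_e\le\lambda/m$ gives a randomly oriented edge with mark $(i,j,w,k)$. Here $i,j\in[q]$ identify its end nodes, $w$ is $mc_e$ rounded down to a multiple of $1/R$, and $k\in[R]$ is a random colour. This graph can be coupled with $G_m$, for $d=\lambda q^2/2$ and uniform marks, so that they differ in $o(m)$ edges in expectation.

A spin consists of a representative in $[q]$, a height in $\{0,\dots,R-1\}$ and a colour in $[R]$. A cluster *claims* an incident edge if three conditions hold: both end nodes are representatives, the edge has the cluster's colour, and the other cluster has smaller height. A claimed edge scores $\lambda-w$. Let $Y_m$ be the largest total score. The score is linear in the profile, and one edge changes it by at most $\lambda$. So $Y_m/m$ converges in mean by Theorem 2.

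Let $Y_m^*$ be the maximum of $\sum(\lambda-w)$ over choices of representatives and forests on them. Then
$$|mC_{m,\lambda}-\lambda(m-1)+Y_m^*|\le m/R.$$
Say that an edge *clashes* if an adjacent edge has the same colour. The expected number of clashing edges is at most $4d^2m/R$. After their deletion each cluster claims at most one edge, and the heights make the claimed edges a forest. Hence $Y_m$ exceeds $Y_m^*$ by at most $\lambda$ per clashing edge.

Conversely, root an optimal forest and cut it at every $R$th level, with an offset that deletes at most $m/R$ edges. Use the depths modulo $R$, shifted by this offset, as heights, and give each cluster the colour of its parent edge. This shows $Y_m\ge Y_m^*-\lambda m/R$. Letting $R\to\infty$ and then $\lambda\to\infty$ proves convergence of $C_m$.

*Bounds.* The expected number of generalized spanning trees of cost at most $t$ is at most $q^mm^{m-2}t^{m-1}/(m-1)!$. This tends to zero for $t<1/(eq)$.

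For the upper bound use the coupling above with $\varepsilon=1/2$. Grow a path greedily through $\lfloor m/2\rfloor$ clusters using $c'$, then attach each other cluster to the path using $c''$. Every choice takes the cheapest of at least $q\lfloor m/2\rfloor$ unexposed edges. Thus $\mathbb EC_m\le(4+o(1))/q$. □

## 4. Smoothing and balance of kernels

We write $H$ for entropy, $I$ for mutual information, and $\varphi(x)=x\ln x-x+1$. Let $\mu$ be the law of one edge of $G_N$. A *kernel* is a real function on $[N]^2\times A$, and $\langle F\rangle$ is its $\mu$-average. If $F$ is a probability density with respect to $\mu$, its relative entropy is $\langle\varphi(F)\rangle$.

### 4.1. Smoothing

Let $L$ be a kernel with values in $[0,B]$. For each mark take a singular value decomposition $L(u,v,\alpha)=\sum_is_ix_i(u)y_i(v)$, orthonormal for the uniform probability measure on $[N]$. For $\theta>0$ put
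$$Y(u,v,\alpha)=\sum_i\min\{s_i,2(s_i-\theta)_+\}\,x_i(u)y_i(v),$$
and let $W_\theta(L)$ be $Y$ clipped to $[0,B]$. This map does not depend on the choice of decomposition. It has two basic properties.

**(S1)** For each $\delta>0$ there are a finite label set and a table $\Theta$, depending only on $A,B,\theta,\delta$, such that every $W=W_\theta(L)$ satisfies $|W(u,v,\alpha)-\Theta(\tau_u,\tau_v,\alpha)|\le\delta$ everywhere, for some labelling $\tau$ of $[N]$.

Indeed, $\sum s_i^2\le B^2$ and $|x_i|,|y_i|\le B/s_i$. So $Y$ is an inner product of vectors of bounded dimension and length, which we may round.

**(S2)** $\langle(W_\theta(L)-W_\theta(L'))^2\rangle\le4\langle(L-L')^2\rangle$.

This holds because a 2-Lipschitz function, applied to the eigenvalues of symmetric matrices, is 2-Lipschitz in the Frobenius norm. Apply this fact to the symmetric dilations of $L$ and $L'$, and note that clipping is a contraction.

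**Lemma 4.** *For $B\ge1$ and $\varepsilon>0$ there is a finite set of thresholds, independent of $N$, with the following property. For every random kernel $L$ with values in $[0,B]$, one of these thresholds gives a kernel $W=W_\theta(L)$ such that*

(i) $\mathbb E\langle\varphi(\mathbb E[W|\mathcal G])\rangle\le\mathbb E\langle\varphi(\mathbb E[L|\mathcal G])\rangle+\varepsilon$ *for every $\sigma$-field $\mathcal G$;*

(ii) $\mathbb E\max_h|\langle h(W-L)\rangle|\le\varepsilon$, *where $h$ ranges over indicators of sets $S_1\times S_2\times\{\alpha\}$.*

**Proof.** Fix a convex $C^1$ function $\psi$ within $\varepsilon/3$ of $\varphi$ on $[0,B]$. Let $\zeta>0$ be small in terms of $\varepsilon$, $B$ and $\max|\psi'|$.

Let $\|h\|_*$ be the maximum over $\alpha$ of the infimum of $\sum|a_i|$ over representations $h(u,v,\alpha)=\sum a_if_i(u)g_i(v)$ with $|f_i|,|g_i|\le1$. This is a submultiplicative norm, and $\|Y\|_*$ is bounded in terms of $B,\theta$. Consider the kernels
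$$Y-W,\qquad\psi'(\mathbb E[W|\mathcal G]),\qquad\text{and the indicators in (ii)}.$$
By polynomial approximation, each is uniformly within $\zeta$ of a kernel of norm at most some $F(\theta)$, independent of $N$, $L$ and $\mathcal G$.

Put $\theta'=\min\{\theta,\zeta/F(\theta)\}$ and write $L=Y+R_1+R_2$. Here $R_2$ collects the singular values at most $\theta'$, and $R_1$ is what remains of those in $(\theta',2\theta)$. Each kernel $h$ in our list satisfies $|\langle hR_2\rangle|\le(1+B)\zeta$. Choose $\lceil B^2/\zeta\rceil$ thresholds with disjoint intervals $(\theta',2\theta)$. For one of them, $\mathbb E\langle R_1^2\rangle\le\zeta$.

For $h=Y-W$ we have $h^2\le h(Y-L)$ pointwise, because $L$ takes values in $[0,B]$. Hence $\mathbb E\langle h^2\rangle\le(3+2B)\zeta$. It follows that $L-W=R_2+R_3$ with $\mathbb E\langle R_3^2\rangle\le(8+4B)\zeta$. This gives (ii).

For (i), put $Q=\mathbb E[W|\mathcal G]$. Convexity gives
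$$\mathbb E\langle\psi(\mathbb E[L|\mathcal G])\rangle\ge\mathbb E\langle\psi(Q)\rangle+\mathbb E\langle\psi'(Q)(R_2+R_3)\rangle,$$
and the last term is at least $-\varepsilon/3$ when $\zeta$ is small. □

### 4.2. Blocks and exchanges

From now on we work along a sequence with $N=Kn$, $K$ even, and $n,K\to\infty$. Put $M=\lfloor dN\rfloor$ and fix an integer $\Gamma$. All random objects will be functions of two independent variables $\xi$ and $\omega$.

The variable $\xi$ contains a configuration $\sigma\in\Omega^N$, edges $e_1,\dots,e_M$, and an independent auxiliary uniform variable. The variable $\omega$ has the following independent parts.

- A uniform bijection $\pi:[K]\times[n]\to[N]$. Its *blocks* are the sets $P_a=\pi(\{a\}\times[n])$.
- $\Gamma M$ *candidates* $(a,i,i',\alpha)$, with $a,i,i'$ uniform and $\alpha$ of law $\rho$. The endpoints of a candidate are $\pi(a,i)$ and $\pi(a,i')$.
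- A uniform number in $[0,1]$ for each candidate.

We write $\langle F\rangle_\circ$ for the average of a kernel over pairs in a common block, with marks weighted by $\rho$. The sum of the squared degrees of the candidate graph has expectation $O(N)$. By Cauchy–Schwarz, for every random vertex set $S$,
$$\mathbb E\,\#\{\text{candidates meeting }S\}=O\big(\sqrt{N\,\mathbb E|S|}\big).\tag2$$

Let $\iota$ be an involution of $[K]$ without fixed points. Consider two kinds of moves: swap $\pi(a,i)$ with $\pi(\iota a,i)$, or change the block $a$ of one candidate to $\iota a$. They generate a free action of $\{0,1\}^\nu$, where $\nu=N/2+\Gamma M$. The action preserves the law of $\omega$.

An *exchange* is a choice, for each $N$, of $\iota$ and of a random $g\in\{0,1\}^\nu$, such that $(\xi,g\omega)$ has the law of $(\xi,\omega)$ and

- either $\mathbb E|g|=o(N)$,
- or $g$ is the all-ones vector.

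The vector $g$ may depend on $\xi$, $\omega$ and further randomness. A prime will denote evaluation at $(\xi,g\omega)$. In both cases $H(g)=o(N)$, and the expected number of candidates whose endpoints change is $o(N)$. In the first case this follows from (2). In the second, no endpoint changes.

Let $F=F(\xi,\omega)$ be a uniformly bounded random function on $[N]^2$.

- We call $F$ *stable* if, for every exchange, the expected average of $|F-F'|$ over $[N]^2$ tends to zero.
- We call $F$ *tame* if, for every $\delta>0$, there is a random step function $\tilde F$ with a bounded number of vertex classes such that the expected fraction of pairs with $|F-\tilde F|>\delta$ tends to zero. We require this both among all pairs and among pairs in a common block.

A kernel is stable or tame if it is so for each mark.

**Lemma 5.** *Let $F$ be stable and tame. Let $T(a,b)$ be its average on $P_a\times P_b$, and let $\bar T$ be its overall average. Then*
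$$\mathbb E\,\frac1K\sum_a|T(a,a)-\bar T|\to0.$$

**Proof.** Fix $\delta$ and an approximation $\tilde F$ with $k$ classes. We may take it to be a function of $(\xi,\omega)$ with values in a fixed finite set. Let $S$ record its table of values and the number of vertices of each class in each block. Then $S$ has at most $O((n+1)^{kK})=e^{o(N)}$ values. It determines the matrix $\tilde T$ of block averages of $\tilde F$. Writing $\|\cdot\|$ for the mean absolute entry, we have $\mathbb E\|T-\tilde T\|\le\delta+o(1)$.

Fix $\iota$, and let $\mathcal O$ consist of $\xi$ and the orbit of $\omega$. Given $\mathcal O$, the variable $\omega$ is uniform on a copy of $\{0,1\}^\nu$. Marton's inequality [13] states that a law on this cube with relative entropy $h$ from the uniform law can be coupled with it at expected Hamming distance at most $\sqrt{\nu h/2}$.

Given $\mathcal O$, draw two independent values of $S$. Couple the two corresponding conditional laws of $\omega$ through the uniform law. We obtain $\omega'=g\omega$ with the correct law and with $S,S'$ conditionally independent. By Jensen's inequality,
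$$\mathbb E|g|\le2\sqrt{\nu H(S)/2}=o(N).$$
This is an exchange. It moves $o(N)$ vertices, so stability gives $\mathbb E\|T-T'\|\to0$. Thus two conditionally independent copies of $\tilde T$ are at expected distance at most $2\delta+o(1)$.

Let $T^*$ and $\tilde T^*$ be the matrices after all moves have been made. Given $\mathcal O$, the matrices $\tilde T^*$ and $\tilde T$ have the same law. Comparing both with an independent copy gives $\mathbb E\|T-T^*\|\le6\delta+o(1)$. Also, by stability, $T^*(a,b)$ and $T(\iota a,\iota b)$ differ by $o(1)$ on average. Since $\delta$ is arbitrary,
$$\mathbb E\,K^{-2}\sum_{a,b}|T(a,b)-T(\iota a,\iota b)|\to0.$$
This holds for every sequence of involutions, hence uniformly in $\iota$. For uniformly random $\iota$ and $a\ne b$, the pair $(\iota a,\iota b)$ is within $O(1/K)$ of uniform in total variation. Therefore $\mathbb E\|T-\bar T\|\to0$.

It remains to pass to the diagonal. By tameness,
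$$\mathbb E\,K^{-2}\sum_{a,b}\big(|\tilde T(a,b)-\bar T|-\delta\big)_+\to0.\tag3$$
Group the blocks by their class frequencies into a bounded number $k'$ of groups, so that $|\tilde T(a,a)-\tilde T(a,b)|\le\delta$ within each group. Groups with fewer than $\delta K/k'$ members contain at most $\delta K$ blocks in all. For any other block $a$, averaging over its group gives
$$|\tilde T(a,a)-\bar T|\le2\delta+\frac{k'}{\delta K}\sum_b\big(|\tilde T(a,b)-\bar T|-\delta\big)_+.$$
By (3) and tameness within blocks, the expectation in the lemma is $O(\delta)+o(1)$. □

## 5. A replacement procedure

In this section $G=(e_1,\dots,e_M)$ and $\sigma$ have a joint law with three properties:

- it is invariant under permutations of the edges;
- the law of $G$ has relative entropy $o(N)$ with respect to $\mu^{\otimes M}$;
- $s(\sigma,G)$ equals a deterministic vector $s^*=s^*_N$.

### 5.1. Description of the procedure

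Fix $0<\eta<\min\{1/8,d/5\}$. Choose, in this order, $\Lambda=(\ln|\Omega|+d)/\eta$, a number $B\ge e^2$, an integer $\Gamma>B$, and $0<\varepsilon\le\eta$, such that
$$\frac{\Lambda}{\ln B-1}\le\eta^2,\qquad\frac{B^2}{\Gamma-1}\le\eta,\qquad\varepsilon\Lambda\le\eta,\qquad\sqrt{2\varepsilon}\le\min\Big\{\eta^2,\frac\eta{\ln B}\Big\}.$$
Put $k_0=\lceil\Lambda/\varepsilon\rceil$ and $\beta_k=\varepsilon\eta\,(\varepsilon/4\Gamma)^{k_0-k}$ for $0\le k\le k_0$.

At each stage, edges $e_1,\dots,e_{M_*}$ remain. Some candidates have been used, and each used candidate has a bit saying whether it was accepted. Let $X$ consist of $\pi$, the used candidates and their bits. Initially $M_*=M$ and $X=\pi$. The unused candidates and their uniform numbers will always be independent of $(\xi,X)$. We maintain two invariants.

**(I1)** The law of $(\sigma,X,e_1,\dots,e_{M_*})$ is invariant under permutations of the edges.

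**(I2)** For every exchange, the bits of $X$ and $X'$ differ in $o(N)$ places in expectation.

Under the *reference law*, $\pi$ and the candidates have their original law, the bits are Bernoulli$(1/\Gamma)$, the edges have law $\mu$, and all are independent. Let $D(r)$ be the relative entropy of $(X,e_1,\dots,e_r)$ with respect to the reference law. Let $D^\sigma(r)$ be the same quantity conditionally on $\sigma$, averaged over $\sigma$. Put
$$\Delta(r)=D(r+1)-D(r),\qquad\Delta^\sigma(r)=D^\sigma(r+1)-D^\sigma(r),\qquad J=D^\sigma(M_*).$$
These increments are expected relative entropies of conditional laws of $e_{r+1}$. By (I1) and convexity, both are nondecreasing in $r$, and $0\le\Delta(r)\le\Delta^\sigma(r)$.

While $M_*>4\eta N$, we make a step as follows. By Helly's selection theorem, pass to a subsequence on which
$$\chi(\beta)=\lim\Delta^\sigma(M_*-\lfloor\beta N\rfloor)\in[0,\infty]$$
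exists for every $0<\beta\le\eta$. The function $\chi$ is nonincreasing.

*Deletion step.* If $\chi(\beta_0)>\Lambda$, delete the last $b=\lfloor\beta_0N\rfloor$ edges. This preserves both invariants and decreases $J$ by at least $\Lambda b-o(N)$.

*Replacement step.* Otherwise, there is $k<k_0$ with $\chi(\beta_k)-\chi(\beta_{k+1})\le\varepsilon$. Choose a continuity point $\beta\in(\beta_k,2\beta_k)$ of $\chi$, and put $b=\lfloor\beta N\rfloor$ and $w=\lfloor\beta_{k+1}N/2\rfloor$. Then $w\le\varepsilon\eta N$, and up to $o(1)$ terms,
$$\Gamma b/w\le\varepsilon,\qquad\Delta^\sigma(M_*-b)\le\Lambda,\qquad\Delta^\sigma(M_*-b)-\Delta^\sigma(M_*-b-w)\le\varepsilon.\tag4$$
Let $\mathcal M=(\sigma,X,e_1,\dots,e_{M_*-b})$. By (I1), the last $b$ edges all have the same conditional law given $\mathcal M$. Let $L$ be its density with respect to $\mu$. Then $\mathbb E\langle\varphi(L)\rangle=\Delta^\sigma(M_*-b)$, and hence
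$$\mathbb E\langle(L-B)_+\rangle\le\eta^2+o(1).\tag5$$
Apply Lemma 4 to $L_B=\min\{L,B\}$ to obtain $W$. Pass to a subsequence on which the threshold is constant.

Now delete the last $b$ edges and use the next $\Gamma b$ candidates. Accept a candidate with endpoints $u,v$ and mark $\alpha$ if its uniform number is at most $W(u,v,\alpha)/\Gamma$. A superscript $+$ will refer to the state after this step.

Each step removes at least $\lfloor\beta_0N\rfloor$ edges. So the number of steps is bounded independently of $N$, and $o(N)$ errors can be added over the steps.

### 5.2. Stability

**Lemma 6.** *In a replacement step, $W$ is stable and tame, and both invariants are preserved.*

**Proof.** Tameness follows from (S1). By (I1), $L$ is a symmetric function of $e_1,\dots,e_{M_*-b}$. So is $W$, and (I1) is preserved.

Consider an exchange. Let $V$ consist of $g$ and the set of positions where the bits of $X$ and $X'$ differ. By (I2), $H(V)=o(N)$. Moreover, $(\mathcal M,V)$ and $(\mathcal M',V)$ determine each other.

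Fix $0<\delta<\beta-\beta_k$, and let $E$ index the first $\lfloor\delta N\rfloor$ of the $b$ edges being removed. Subadditivity of entropy and the chain rule give
$$\begin{aligned}\sum_{i\in E}I(V;e_i|\mathcal M)&\le H(V)+\sum_{i\in E}H(e_i|\mathcal M)-H((e_i)_{i\in E}|\mathcal M)\\&\le H(V)+|E|\big(\chi(\beta-\delta)-\chi(\beta)+o(1)\big).\end{aligned}$$
The same bound holds with $\mathcal M'$ in place of $\mathcal M$. By Pinsker's inequality, for an average $i\in E$, both $L$ and $L'$ are close to the conditional density of $e_i$ given $(\mathcal M,V)$. Precisely,
$$\mathbb E\langle|L-L'|\rangle\le2\sqrt{2(\chi(\beta-\delta)-\chi(\beta))}+o(1).$$
Letting $\delta\to0$ and using (S2) proves that $W$ is stable.

For (I2), fix $\delta,\gamma>0$. By (S1), the vertices can be split into a bounded number $k_1$ of classes, independent of $\gamma$, such that $W-W'$ varies by at most $4\delta$ on each pair of classes and each mark. By stability, with probability $1-o(1)$ we have $|W-W'|\le5\delta$ on every pair of classes that both have size at least $\gamma N$.

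By (2), the expected number of candidates meeting a smaller class is $O(\sqrt{k_1\gamma}\,N)$. Only $o(N)$ candidates change endpoints. On the event just described, any other candidate can change its bit only if its uniform number is within $5\delta/\Gamma$ of its value of $W/\Gamma$. The expected number of such candidates is at most $10\delta b$. Let $\gamma\to0$ and then $\delta\to0$. □

We need the same balance for the estimate of $W$ made without knowing $\sigma$. It holds after a negligible amount of extra information is revealed.

**Lemma 7.** *Let $r=r(N)\le M_*-b$ and $\mathcal D=(X^+,e_1,\dots,e_r)$. Along a subsequence there is a finite-valued $U=U(\xi,\omega)$, with $H(U)=o(N)$, such that $Q=\mathbb E[W|\mathcal D,U]$ satisfies*
$$\mathbb E\langle\varphi(Q)\rangle_\circ=\mathbb E\langle\varphi(Q)\rangle+o(1).$$

**Proof.** For a finite-valued $V$ jointly distributed with $(\mathcal D,W)$, put
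$$\Phi(V)=\mathbb E\big(\langle\mathbb E[W|\mathcal D,V]^2\rangle+\langle\mathbb E[W|\mathcal D,V]^2\rangle_\circ\big).$$
Pass to a subsequence on which $\sup\{\Phi(V):H(V)\le\delta N\}$ converges for all rational $\delta>0$. Let $\Phi_0$ be the limit of these limits as $\delta\downarrow0$. A diagonal choice gives $U$ with $H(U)=o(N)$ and $\Phi(U)\to\Phi_0$. Using the auxiliary uniform variable, we realize $U$ as a function of $(\xi,\omega)$.

If $H(V)=o(N)$, then $\limsup\Phi(U,V)\le\Phi_0$. Since $\mathcal D$ contains $\pi$, orthogonality of conditional expectations gives
$$\mathbb E[W|\mathcal D,U,V]-Q\to0\quad\text{in mean square, for both }\langle\cdot\rangle\text{ and }\langle\cdot\rangle_\circ.\tag6$$

*$Q$ is stable.* For an exchange, let $V$ consist of $g,U,U'$ and the positions of the changed bits. By Lemma 6, $H(V)=o(N)$. The pairs $(\mathcal D,V)$ and $(\mathcal D',V)$ determine each other. By (6), $Q$ and $Q'$ are close to the conditional expectations of $W$ and $W'$ given this common information. These are close to each other because $W$ is stable.

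*$Q$ is tame.* Take labels $\tau$ and a table $\Theta$ from (S1), with accuracy $\delta$. In each of $\lceil\sqrt n\rceil$ rounds, reveal one uniformly random position in every block and the label of its vertex. Let $V_j$ record the first $j$ rounds. Then $H(V_j)=O(K\sqrt n\ln n)=o(N)$.

The average over $u$ of $H(\tau_u|\mathcal D,U,V_j)$ is bounded and nonincreasing in $j$. So some round, say round $j+1$, decreases it by $O(n^{-1/2})$. This decrease bounds the average of $I(\tau_u;\tau_v|\mathcal D,U,V_j)$, both for uniform $v$ and for $v$ uniform in the block of $u$.

Let $p_u$ be the conditional law of $\tau_u$ given $(\mathcal D,U,V_j)$. By Pinsker's inequality and (6), $Q(u,v,\alpha)$ differs from
$$\sum_{x,y}\Theta(x,y,\alpha)p_u(x)p_v(y)$$
by at most $\delta$, plus an error tending to zero in mean for both averages. Rounding the vectors $p_u$ proves tameness.

As $\varphi$ is uniformly continuous on $[0,B]$, the kernel $\varphi(Q)$ is also stable and tame. Apply Lemma 5 to each mark. □

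### 5.3. The entropy of a replacement step

**Lemma 8.** *In a replacement step, $J^+\le J+2\eta b+o(N)$. Moreover, uniformly for $0\le r\le M_*-b-w$,*
$$D^+(r)\le D(r)+b\big(\Delta(r+w)+7\eta\big)+o(N).\tag7$$

**Proof.** For $0\le x\le B$, the inequality $\ln t\le t-1$ gives
$$\Gamma\,\mathrm{KL}\big(\mathrm{Ber}(x/\Gamma)\,\|\,\mathrm{Ber}(1/\Gamma)\big)\le\varphi(x)+\frac{(1-x)^2}{\Gamma-1}\le\varphi(x)+\eta.\tag8$$

Deleting the batch decreases $J$ by at least $b\Delta^\sigma(M_*-b)$. Since $\mathcal M$ determines $W$, adding the new candidates and bits increases it by at most $b(\mathbb E\langle\varphi(W)\rangle_\circ+\eta)$. By Lemmas 5, 6 and 4(i),
$$\mathbb E\langle\varphi(W)\rangle_\circ\le\mathbb E\langle\varphi(L_B)\rangle+\varepsilon+o(1)\le\Delta^\sigma(M_*-b)+\varepsilon+o(1).$$
This proves the first assertion.

For (7), it suffices to take an arbitrary sequence $r(N)$ in the stated range and prove the bound along a subsequence of any given subsequence. Let $U,Q$ be given by Lemma 7. Put $O=(X,e_1,\dots,e_r)$, let $z$ be the list of new candidates, and let $V$ consist of their bits and $U$. Thus
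$$Q=\mathbb E[W|O,z,V],\qquad H(V)\le\Gamma b+o(N).$$

Reveal the new candidates and their bits one at a time. Each candidate is independent of $W$ and of the information already revealed. The chain rule, (8) and Jensen's inequality give
$$D^+(r)-D(r)\le b\big(\mathbb E\langle\varphi(Q)\rangle_\circ+\eta\big).$$
Lemmas 7 and 4(i) now yield
$$D^+(r)-D(r)\le b\big(\mathbb E\langle\varphi(\mathbb E[L_B|O,z,V])\rangle+2\eta\big)+o(N).\tag9$$

We compare the right side with the $w$ edges $e_{r+1},\dots,e_{r+w}$, which we call the *window*. Let $\mathcal M^\circ$ be $\mathcal M$ with the window omitted; it still contains $O$. By (I1), each window edge and each of the last $b$ edges has the same conditional density $L^\circ$ given $\mathcal M^\circ$. The expected relative entropy of $L$ from $L^\circ$ is the last difference in (4). Hence
$$\mathbb E\langle|L-L^\circ|\rangle\le\sqrt{2\varepsilon}+o(1).$$

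For $0\le x\le B$ and $y\ge0$ we have
$$\varphi(x)\le\varphi(y)+(x-y)_+\ln B+2\sqrt{(y-x)_+}.$$
For $y\le x$ this is convexity. For $y>x$, note that $\varphi$ decreases by at most $1-\varphi(\min\{t,1\})\le2\sqrt t$ on an interval of length $t$. Using (5) and the choice of $\varepsilon$, we obtain
$$\mathbb E\langle\varphi(\mathbb E[L_B|O,z,V])\rangle\le\mathbb E\langle\varphi(\mathbb E[L^\circ|O,z,V])\rangle+4\eta+o(1).\tag{10}$$

Draw $V^\circ$ from the conditional law of $V$ given $(\mathcal M^\circ,z)$, conditionally independently of the window. Then $(\mathcal M^\circ,z,V^\circ)$ has the law of $(\mathcal M^\circ,z,V)$. Also, $\mathbb E[L^\circ|O,z,V^\circ]$ is the conditional density of each window edge given $(O,z,V^\circ)$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Conditioning on $V^\circ$ increases its expectation by at most $H(V^\circ)$. Since $z$ is independent of $O$ and the window,
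$$w\,\mathbb E\langle\varphi(\mathbb E[L^\circ|O,z,V])\rangle\le D(r+w)-D(r)+H(V)\le w\big(\Delta(r+w)+\varepsilon+o(1)\big).$$
Together with (9) and (10), this proves (7). □

### 5.4. The output of the procedure

At the end, let $G^a$ be the marked graph on $[n]$ formed by the accepted candidates of block $a$, and put $\sigma^a_i=\sigma_{\pi(a,i)}$. Let $M_1$ be the sum of $b$ over the replacement steps. In the next statement the implied constant depends only on $\Omega,A,d$.

**Proposition 9.** *Along a subsequence, the final state satisfies*

(a) $0\le M-M_1\le5\eta N+o(N)$;

(b) $H(\sigma|X)\ge H(\sigma|G)-2\eta M-o(N)$;

(c) $D(0)\le8\eta M+o(N)$;

(d) $\mathbb E\,K^{-1}\sum_a\|s(\sigma^a,G^a)-s^*\|_1=O(\eta)+o(1)$.

**Proof.** Initially $J=I(\sigma;G)+o(N)\le N\ln|\Omega|+o(N)$. Replacement steps increase $J$ by at most $2\eta M+o(N)$ in total, and $J$ is nonnegative. So deletion steps remove at most $N(\ln|\Omega|+d)/\Lambda+o(N)=\eta N+o(N)$ edges. At most $4\eta N$ edges remain at the end. This proves (a). Part (b) follows because the final value of $J$ is at least $I(\sigma;X)$.

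For (c), put $h=\lfloor\eta N\rfloor$ and consider the potential
$$\Pi=\frac1h\sum_{j=h+1}^{2h}D(M_*-j).$$
It is defined throughout, since every step removes at most $\eta N$ edges. Initially it is $o(N)$, and a deletion step does not increase it.

In a replacement step take $r=M_*-b-j$ with $h<j\le2h$. Since $D(r+b)\ge D(r)+b\Delta(r)$, inequality (7) gives
$$D^+(r)-D(r+b)\le b\big(\Delta(r+w)-\Delta(r)+7\eta\big)+o(N).$$
When summed over these $h$ consecutive values of $r$, the differences of $\Delta$ telescope to at most $w\Delta^\sigma(M_*-b)\le w(\Lambda+o(1))$. As $w\le\varepsilon\eta N$ and $\varepsilon\Lambda\le\eta$, we get $\Pi^+\le\Pi+8\eta b+o(N)$. Finally $D(0)\le\Pi$, which proves (c).

For (d), the bijection $\pi$ is independent of $\sigma$. So the spin frequencies in a block differ from the global ones by $o(1)$ in mean.

Consider one replacement step and one edge type $(x,y,\alpha)$. The function
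$$F(u,v)=W(u,v,\alpha)\,\mathbf 1\{\sigma_u=x,\ \sigma_v=y\}$$
is stable and tame. Given $\mathcal M$, the number of accepted candidates of this type in block $a$ is binomial with mean $n(b/N)\rho(\alpha)T(a,a)$, where $T$ is the matrix of block averages of $F$. Its standard deviation is $O(\sqrt n)$. By Lemma 5 we may replace $T(a,a)$ by $\bar T$, with mean error $o(1)$ on average over $a$.

By Lemma 4(ii) and (5), $\rho(\alpha)\bar T$ is within $\varepsilon+\eta^2+o(1)$ in mean of the conditional probability, given $\mathcal M$, that $e_{M_*}$ has this type. That probability is the conditional expectation of the frequency of the type among the $b$ removed edges. The original list of edges is exchangeable jointly with $\sigma$. So this frequency tends in mean to its value in the whole list, namely $(N/M)s^*(x,y,\alpha)$.

Summing over the steps, the edge part of a block profile equals $M_1/M$ times that of $s^*$, up to an average error $O(\eta)+o(1)$. Now use (a). □

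## 6. Proof of the limit theorem

**Proof of Theorem 2.** Let $\ell>0$ be a Lipschitz constant of $\Psi$ for $\|\cdot\|_1$. Adding or deleting one edge changes $\ln Z$ by at most $\ell$. By the bounded differences inequality and the Borel–Cantelli lemma, it suffices for the free energy to prove that the bounded sequence
$$f_n=\tfrac1n\,\mathbb E\ln Z(G_n)$$
converges. The assertion about the maximum then follows by applying this to $t\Psi$ and letting $t\to\infty$. Indeed, the free energy for $t\Psi$, divided by $t$, is within $(\ln|\Omega|)/t$ of the maximum.

Choose $n\to\infty$ so that $f_n$ tends to the lower limit. Choose $N$ so that $N/n\to\infty$ and $f_N$ tends to the upper limit. Rounding $N$ down to a multiple of $2n$ changes $f_N$ by $o(1)$, since it affects $o(N)$ vertices and $o(N)$ edges in expectation. We may therefore assume $N=Kn$ with $K$ even.

*The initial law.* Draw $G=G_N$, and then draw $\sigma$ with probability $\exp(N\Psi(s(\sigma,G)))/Z(G)$. Then
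$$Nf_N=H(\sigma|G)+N\,\mathbb E\Psi(s(\sigma,G)).$$
The profile has at most $N^p$ values for some constant $p$. Conditioning on it lowers $H(\sigma|G)$ by at most $p\ln N$. Values of probability below $N^{-p-1}$ have total probability at most $1/N$. Hence there is a value $s^*$, of probability at least $N^{-p-1}$, such that under the law conditioned on $s(\sigma,G)=s^*$,
$$H(\sigma|G)+N\Psi(s^*)\ge Nf_N-o(N).\tag{11}$$
This conditional law has the three properties required in Section 5. Run the replacement procedure on it.

*The planted blocks.* Put $\mathcal F=\sum_a\ln Z(G^a)$, which is a function of $X$. Given $X$, the map $\sigma\mapsto(\sigma^1,\dots,\sigma^K)$ is a bijection. The Gibbs variational inequality, Proposition 9(b),(d) and (11) give
$$\mathbb E\mathcal F\ge H(\sigma|X)+n\sum_a\mathbb E\Psi(s(\sigma^a,G^a))\ge N\big(f_N-O(\eta)-o(1)\big).\tag{12}$$

*The reference blocks.* Let $\mathbb E_0$ denote expectation under the reference law. The bijection and the candidates have the same distribution under both laws, so condition on them. Under the reference law, $\mathcal F$ is then a function of $\Gamma M_1$ independent Bernoulli$(1/\Gamma)$ bits, each of which changes it by at most $\ell$.

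The martingale differences of $\mathcal F/\ell$ are bounded by one and have conditional variance at most $1/\Gamma$. Thus, for $0<t\le1$, the logarithm of the exponential moment of $t\mathcal F/\ell$, centred at its conditional mean, is at most $t^2M$. The entropy inequality and Proposition 9(c), with $t=\sqrt\eta$, yield
$$\mathbb E\mathcal F-\mathbb E_0\mathcal F\le\ell\big(D(0)/t+tM\big)=O(\sqrt\eta)N+o(N).\tag{13}$$

Under the reference law, the number of edges of $G^a$ is binomial with mean $M_1/K$. Given this number, the edges are independent and distributed as in $G_n$. By Proposition 9(a),
$$\mathbb E_0\mathcal F\le N\big(f_n+O(\eta)+o(1)\big).\tag{14}$$

The implied constants in (12)–(14) depend only on $\Omega,A,d,\ell$. Combining these inequalities along the subsequence gives
$$\limsup_{N\to\infty}f_N\le\liminf_{n\to\infty}f_n+O(\sqrt\eta).$$
Since $\eta$ can be arbitrarily small, $f_n$ converges. □

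## References

[1] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, in: Proceedings of FOCS, 2008, pp. 793–802.

[2] D. Aldous, The ζ(2) limit in the random assignment problem, Random Structures and Algorithms 18 (2001) 381–418.

[3] O. Angel, A.D. Flaxman, D.B. Wilson, A sharp threshold for minimum bounded-depth and bounded-diameter spanning trees and Steiner trees in random networks, Combinatorica 32 (2012) 1–33.

[4] M. Bayati, D. Gamarnik, P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Annals of Probability 41 (2013) 4080–4115.

[5] B. Bollobás, O. Riordan, Sparse graphs: metrics and random models, Random Structures and Algorithms 39 (2011) 1–38.

[6] C. Cooper, A. Frieze, N. Ince, S. Janson, J. Spencer, On the length of a random minimum spanning tree, Combinatorics, Probability and Computing 25 (2016) 89–107.

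[7] A. Dembo, A. Montanari, S. Sen, Extremal cuts of sparse random graphs, Annals of Probability 45 (2017) 1190–1217.

[8] A.M. Frieze, On the value of a random minimum spanning tree problem, Discrete Applied Mathematics 10 (1985) 47–56.

[9] D. Gamarnik, Right-convergence of sparse random graphs, Probability Theory and Related Fields 160 (2014) 253–278.

[10] F. Guerra, F.L. Toninelli, The thermodynamic limit in mean field spin glass models, Communications in Mathematical Physics 230 (2002) 71–79.

[11] B. Huang, Convergence of maximum bisection ratio of sparse random graphs, Electronic Communications in Probability 23 (2018), paper 51.

[12] F. Krzakala, L. Zdeborová, Hiding quiet solutions in random constraint satisfaction problems, Physical Review Letters 102 (2009) 238701.

[13] K. Marton, A simple proof of the blowing-up lemma, IEEE Transactions on Information Theory 32 (1986) 445–446.

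[14] A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

[15] Y.S. Myung, C.H. Lee, D.W. Tcha, On the generalized minimum spanning tree problem, Networks 26 (1995) 231–241.

[16] P.C. Pop, The generalized minimum spanning tree problem: An overview of formulations, solution procedures and latest advances, European Journal of Operational Research 283 (2020) 1–15.

[17] P.C. Pop, W. Kern, G. Still, A new relaxation method for the generalized minimum spanning tree problem, European Journal of Operational Research 170 (2006) 900–908.

[18] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of SODA, 2012, pp. 373–387.

[19] J. Salez, The interpolation method for random graphs with prescribed degrees, Combinatorics, Probability and Computing 25 (2016) 436–447.

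[20] B. Szegedy, Limits of kernel operators and the spectral regularity lemma, European Journal of Combinatorics 32 (2011) 1156–1167.
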